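\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,dsfont,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\I}{{\mathbb I}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\XXX}{{\bf X}}
\newcommand{\UUU}{{\bf U}}
\newcommand{\xxx}{{\bf x}}
\newcommand{\uuu}{{\bf u}}
\newcommand{\vvv}{{\bf v}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}

\begin{document}

\begin{frontmatter}

\title{Estimating directed dependence via nearest neighbours: \\ a short proof of strong consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dependence of a random variable $Y$ on a random vector $\XXX$ can be summarized by the copula of $Y$ and a conditionally independent copy of $Y$ given $\XXX$.
Fuchs proved that the ranks of the responses at nearest neighbours yield a strongly consistent estimator of this copula, assuming only continuous marginals.
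We give a short, self-contained proof of this theorem in full generality.
Each summand is written as an i.i.d.\ term plus two errors.
The first error is handled by the pigeonhole principle, and the second by a fourth moment of independent variables.
The proof needs no concentration inequality, no analysis of how the graph or the ranks react to replacing an observation, and no prior convergence result for nearest neighbours.
\end{abstract}

\begin{keyword}
Copulas \sep Directed dependence \sep Markov product \sep Nearest neighbours \sep Strong consistency.
\MSC[2020] Primary 62H20 \sep Secondary 62G20
\end{keyword}

\end{frontmatter}

\section{Introduction}

How well a response $Y$ can be predicted from covariates $\XXX=(X_1,\dots,X_d)$ is a question that symmetric measures of association do not answer.
A coefficient designed for it is
$$
  T(Y,\XXX):=\frac{\int_\R {\rm var}(P(Y\geq y\,|\,\XXX))\;\mathrm{d}P^Y(y)}{\int_\R {\rm var}(\ind{Y\geq y})\;\mathrm{d}P^Y(y)},
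$$
which Azadkia and Chatterjee \cite{AC} introduced, building on \cite{Chatterjee,DSS}, and estimated by means of nearest neighbours.
Fuchs \cite{Fuchs} showed that $T$ is Spearman's footrule of a bivariate copula $\psi(A)$ derived from the copula $A$ of $(\XXX,Y)$.
The main theorem of that paper \cite[Theorem 7]{Fuchs} states that a nearest neighbour analogue $D_n$ of the empirical copula converges almost surely to $\psi(A)$.
Consistency of various plug-in estimators follows from it (see, e.g., \cite{Fuchs,Limbach}).

The proof in \cite{Fuchs} follows the scheme of \cite{AC}, which is also used in \cite{HLW}; see \cite{DGS} for related results on general geometric graphs.
One first finds the limit of the expectation.
This step imports \cite[Lemma 11.7]{AC}, which in turn rests on the convergence of a nearest neighbour to its base point, an integral inequality of the type of Stone \cite{Stone}, and Lusin's theorem.
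One then bounds the effect of replacing one observation on the graph and on the ranks, and applies the bounded difference inequality \cite{McDiarmid}.

In the present paper we compare the estimator directly with an i.i.d.\ average whose mean is exactly $\psi(A)(s,t)$.
Apart from elementary facts on compactness and conditional expectation, two textbook results are used without proof (see \cite{Billingsley}):
\begin{enumerate}[1.]
\item the strong law of large numbers for bounded i.i.d.\ random variables;
\item inner regularity: under a Borel probability measure on $\R^d$, the measure of a Borel set is the supremum of the measures of its compact subsets.
\end{enumerate}

The closest earlier argument known to us is that of Majumdar \cite[Lemmas 4.3 and 4.4]{Majumdar} for a circular version of Chatterjee's coefficient.
Like ours, it conditions on the covariates and uses the strong law along the sample path.
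It goes through approximation by continuous functions in $L^2$ and the bounded difference inequality.
It also uses that the successor map on the circle is a permutation and that the largest spacing tends to zero, and neither property holds in general for nearest neighbours in $\R^d$.

The individual devices below are known.
The degree bound in Lemma \ref{L.degree} is classical (see \cite{Stone,BB} and \cite[Lemma 11.4]{AC}).
Covering arguments for nearest neighbours of arbitrary sequences appear in Kulkarni and Posner \cite{KP}, and Dasgupta and So \cite{DS} combine them with an approximation of measurable functions.
Splitting a dependent sum into independent ones by a colouring is standard (see, e.g., Janson \cite{Janson}), the fourth moment argument is Cantelli's, and the grid argument for uniform convergence is P\'olya's.
Our contribution is the short route through them: the decomposition \eqref{Eq.three}, followed by the single count \eqref{Eq.count} in place of the chain of nearest neighbour lemmas.

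Section \ref{S.copula} recalls the copula $\psi(A)$.
Section \ref{S.estimation} states the theorem, presents the decomposition, and records the consequences for plug-in estimators.
All proofs are given in the Appendix.

\bigskip
As to notation, $\I:=[0,1]$, the dimension $d\geq1$ is arbitrary, vectors are set in bold, and $\|\cdot\|$ is the Euclidean norm.

\section{The bivariate copula as an expectation}\label{S.copula}

Suppose that $X_1,\dots,X_d$ and $Y$ have continuous distribution functions $F_1,\dots,F_d$ and $G$, and let $A$ be the copula of $(\XXX,Y)$.
Put $U_i:=F_i(X_i)$ and $V:=G(Y)$.
Since $X_i$ is almost surely the $U_i$-quantile of $F_i$, conditioning on $\UUU$ is the same as conditioning on $\XXX$.

Let $V'$ be such that $V$ and $V'$ are conditionally i.i.d.\ given $\XXX$, and set
$$
  H(s,t):=P(V\leq s,\,V'\leq t),\qquad (s,t)\in\R^2 .
$$
The copula $\psi(A)$ of \cite{Fuchs} is the restriction of $H$ to $\I^2$.
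As $V$ and $V'$ are uniform on $\I$, the function $H$ is $1$-Lipschitz in each argument.

For $t\in\I$, choose a Borel function $q_t:\R^d\to\I$ with $q_t(\XXX)=P(V\leq t\,|\,\XXX)$ almost surely. Then
\begin{equation}\label{Eq.psi}
  \psi(A)(s,t)=E\big(q_s(\XXX)\,q_t(\XXX)\big)=E\big(\ind{V\leq s}\,q_t(\XXX)\big),\qquad (s,t)\in\I^2 .
\end{equation}
The last expression is the mean of a bounded function of a single observation.

\section{Estimation}\label{S.estimation}

Let $(\XXX_k,Y_k)$, $k\geq1$, be independent copies of $(\XXX,Y)$.
For $n\geq2$ and $k\leq n$, let $N(k)=N_n(k)$ be an index $j\in\{1,\dots,n\}\setminus\{k\}$ minimizing $\|\XXX_j-\XXX_k\|$.
Ties may be resolved by any measurable rule based on the covariates and on auxiliary random variables that are jointly independent of the sample.
This includes the random tie-breaking of \cite{Fuchs}.
The estimator is
$$
  D_n(s,t):=\frac1n\sum_{k=1}^n \ind{G_n^\ast(Y_k)\leq s}\,\ind{G_n^\ast(Y_{N(k)})\leq t},
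  \qquad\text{where}\quad
  G_n^\ast(y):=\frac1{n+1}\sum_{j=1}^n\ind{Y_j\leq y}.
$$
The following is \cite[Theorem 7]{Fuchs}, stated in its uniform version.

\begin{theorem}\label{T.main}
If $(\XXX,Y)$ has continuous marginal distribution functions and copula $A$, then
$$
  \lim_{n\to\infty}\ \sup_{(s,t)\in\I^2}\big|D_n(s,t)-\psi(A)(s,t)\big|=0\qquad\text{almost surely}.
$$
\end{theorem}

\subsection{One identity, three terms}

Put $V_k:=G(Y_k)$ and consider the rank-free version of $D_n$,
$$
  H_n(s,t):=\frac1n\sum_{k=1}^n\ind{V_k\leq s}\,\ind{V_{N(k)}\leq t},\qquad (s,t)\in\R^2 .
$$
For $(s,t)\in\I^2$ its summands satisfy
\begin{equation}\label{Eq.three}
\begin{split}
  \ind{V_k\leq s}\,\ind{V_{N(k)}\leq t}
  &=\ind{V_k\leq s}\,q_t(\XXX_k)\\
  &\quad+\ind{V_k\leq s}\,\big(q_t(\XXX_{N(k)})-q_t(\XXX_k)\big)\\
  &\quad+\ind{V_k\leq s}\,\big(\ind{V_{N(k)}\leq t}-q_t(\XXX_{N(k)})\big).
\end{split}
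\end{equation}
The first terms are i.i.d.\ with mean $\psi(A)(s,t)$ by \eqref{Eq.psi}.
The second terms are small on average, because only boundedly many nearest neighbour edges can join two given disjoint compact sets.
The third terms are centred given the covariates, and conditionally independent along disjoint edges.
The Appendix makes these statements precise and then passes from $H_n$ to $D_n$ by monotonicity.

\begin{remark}
The proof shares the degree bound with the proof in \cite{Fuchs}. It replaces the other three parts as follows.
\begin{enumerate}[1.]
\item
The limit of the expectation, and with it \cite[Lemma 11.7]{AC} and the results behind that lemma, gives way to the deterministic inequality \eqref{Eq.count} and the ordinary strong law.
\item
The bounded difference inequality and the accompanying analysis of a replaced observation give way to the bound $E(S^4)\leq3n^2$ for a sum $S$ of at most $n$ independent centred variables with values in $[-1,1]$.
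Graphs belonging to different samples are never compared.
\item
The comparisons between three versions of the estimator, carried out with empirical quantiles, the Glivenko--Cantelli theorem and the degree bound, give way to the sandwich \eqref{Eq.sandwich}.
The ranks can be read off the first margin of $H_n$, so they need no further probabilistic input.
\end{enumerate}
\end{remark}

\begin{remark}
The proof applies verbatim to every norm on $\R^d$.
Continuity of $F_1,\dots,F_d$ serves only to define $A$ and to make the points $\XXX_k$ distinct.
Hence $D_n\to H$ uniformly on $\I^2$ almost surely whenever $G$ is continuous and the law of $\XXX$ has no atoms.
\end{remark}

\subsection{Applications}

For a bounded Borel function $C$ on $\I^2$, define Spearman's footrule, Spearman's rho and Gini's gamma by
\begin{gather*}
  \phi(C):=6\int_0^1C(t,t)\,\mathrm{d}t-2,\qquad
  \varrho_S(C):=12\int_0^1\!\!\int_0^1C(s,t)\,\mathrm{d}s\,\mathrm{d}t-3,\\
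  \gamma(C):=4\int_0^1\big(C(t,t)+C(t,1-t)\big)\,\mathrm{d}t-2 .
\end{gather*}
Their values at $\psi(A)$ are the coefficients $T$, $R^2$ and $Q$ studied in \cite[Section 3]{Fuchs}.
All three functionals are Lipschitz in the supremum norm, so Theorem \ref{T.main} recovers the consistency of the plug-in estimators noted in \cite{Fuchs}.

\begin{corollary}
Under the assumptions of Theorem \ref{T.main}, $\kappa(D_n)\to\kappa(\psi(A))$ almost surely for each $\kappa\in\{\phi,\varrho_S,\gamma\}$.
\end{corollary}

\appendix

\section{Proofs}

We discard the null set on which two of the $\XXX_k$ or two of the $V_k$ coincide.
Then $Y_j\leq Y_k$ if and only if $V_j\leq V_k$.
For given $n$, we call $e_k:=\{k,N(k)\}$ the edge of $k$.

\begin{lemma}\label{L.degree}
There is an integer $c=c(d)$ such that, for every $n$, each index $j$ lies in $e_k$ for at most $c$ values of $k$.
\end{lemma}
\noindent{\bf Proof.}
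Cover the unit sphere by finitely many sets of diameter less than $1$, say $c-1$ of them.
Suppose that $N(k)=N(l)=j$ with $k\neq l$.
Write $\XXX_k-\XXX_j=a\uuu$ and $\XXX_l-\XXX_j=b\vvv$ with unit vectors $\uuu,\vvv$, where $0<a\leq b$ without loss of generality.
Since $\XXX_j$ is a nearest neighbour of $\XXX_l$,
$$
  b\leq\|\XXX_k-\XXX_l\|=\|a(\uuu-\vvv)-(b-a)\vvv\|\leq a\,\|\uuu-\vvv\|+b-a .
$$
Thus $\|\uuu-\vvv\|\geq1$, and no covering set contains both directions.
So at most $c-1$ indices $k$ satisfy $N(k)=j$, and the only other index with $j\in e_k$ is $k=j$.
\qed

\begin{lemma}\label{L.count}
For every Borel function $q:\R^d\to\I$, we have $\frac1n\sum_{k=1}^n|q(\XXX_{N(k)})-q(\XXX_k)|\to0$ almost surely.
\end{lemma}
\noindent{\bf Proof.}
Fix an integer $m\geq1$.
The sets $\{\xxx:\lfloor m\,q(\xxx)\rfloor=i\}$, $i\in\{0,\dots,m\}$, partition $\R^d$.
By inner regularity they have compact subsets $K_0,\dots,K_m$ whose union $K$ satisfies $P(\XXX\notin K)\leq1/m$.
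These compact sets are disjoint, so there is some $\delta>0$ such that points in different $K_i$ are at least $\delta$ apart.
Cover $K$ by finitely many sets of diameter less than $\delta$, say $L$ of them.
Neither $K$ nor $L$ depends on $n$ or on the sample.
Each index $k\leq n$ is of one of three kinds.
\begin{enumerate}[(i)]
\item
$\XXX_k$ and $\XXX_{N(k)}$ lie in the same $K_i$.
Then $|q(\XXX_{N(k)})-q(\XXX_k)|\leq1/m$.
\item
They lie in two different sets $K_i$.
Then $\XXX_k$ is at distance at least $\delta$ from its nearest neighbour, so a covering set containing $\XXX_k$ contains no other point among $\XXX_1,\dots,\XXX_n$.
There are at most $L$ such $k$.
\item
At least one of them lies outside $K$.
By Lemma \ref{L.degree}, there are at most $c\sum_{j=1}^n\ind{\XXX_j\notin K}$ such $k$.
\end{enumerate}
Since every summand is at most $1$,
\begin{equation}\label{Eq.count}
  \frac1n\sum_{k=1}^n\big|q(\XXX_{N(k)})-q(\XXX_k)\big|\leq\frac1m+\frac Ln+\frac cn\sum_{j=1}^n\ind{\XXX_j\notin K}.
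\end{equation}
By the strong law, the right-hand side converges almost surely to a limit of at most $(1+c)/m$.
Now let $m\to\infty$.
\qed

\begin{lemma}\label{L.pointwise}
For every $(s,t)\in\I^2$, we have $H_n(s,t)\to H(s,t)$ almost surely.
\end{lemma}
\noindent{\bf Proof.}
Average \eqref{Eq.three} over $k\leq n$.
Almost surely, the first average tends to $H(s,t)$ by \eqref{Eq.psi} and the strong law, and the second tends to $0$ by Lemma \ref{L.count}.
It remains to treat the average of
$$
  Z_{n,k}:=\ind{V_k\leq s}\,\big(\ind{V_{N(k)}\leq t}-q_t(\XXX_{N(k)})\big)\in[-1,1].
$$
Let $\mathcal F$ be the $\sigma$-field generated by all covariates and all auxiliary variables.
Given $\mathcal F$, the map $N$ is fixed and the $V_j$ are independent with $P(V_j\leq t\,|\,\mathcal F)=q_t(\XXX_j)$.
As $N(k)\neq k$, it follows that $E(Z_{n,k}\,|\,\mathcal F)=0$.
Moreover, variables $Z_{n,k}$ with pairwise disjoint edges $e_k$ are conditionally independent.

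By Lemma \ref{L.degree}, $e_k$ meets $e_l$ for fewer than $2c$ indices $l\neq k$.
We can therefore give $k=1,\dots,n$, in turn, the least colour in $\{1,\dots,2c\}$ not already given to such an $l$.
This colouring is $\mathcal F$-measurable, and indices of the same colour have disjoint edges.
Let $S_{n,i}$ be the sum of the $Z_{n,k}$ over the indices of colour $i$.
In the expansion of $S_{n,i}^4$, only terms of the form $Z_{n,k}^4$ or $Z_{n,k}^2Z_{n,l}^2$ can have nonzero conditional mean.
Hence
$$
  E(S_{n,i}^4\,|\,\mathcal F)\leq n+3n(n-1)\leq3n^2,
  \qquad\text{and so}\qquad
  E\Big(\sum_{n\geq2}(S_{n,i}/n)^4\Big)<\infty .
$$
Thus $S_{n,i}/n\to0$ almost surely, and summing over the $2c$ colours completes the proof.
\qed

\bigskip\noindent
{\bf Proof of Theorem \ref{T.main}.}
Put $\eta_n:=\sup_{\R^2}|H_n-H|$.
This equals the supremum over $\I^2$, because $H_n$ and $H$ are distribution functions of measures on $\I^2$.
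Both are nondecreasing in each argument and $H$ is $1$-Lipschitz in each, so for every integer $m\geq1$,
$$
  \eta_n\leq\frac2m+\max_{i,j\in\{0,\dots,m\}}\big|H_n(i/m,j/m)-H(i/m,j/m)\big| .
$$
By Lemma \ref{L.pointwise}, $\eta_n\to0$ almost surely.

Next, $G_n^\ast(Y_k)=\frac n{n+1}H_n(V_k,1)$ and $V_k=H(V_k,1)$.
Therefore $|G_n^\ast(Y_k)-V_k|\leq\varepsilon_n:=\eta_n+1/n$ for all $k\leq n$, which gives
\begin{equation}\label{Eq.sandwich}
  H_n(s-\varepsilon_n,\,t-\varepsilon_n)\leq D_n(s,t)\leq H_n(s+\varepsilon_n,\,t+\varepsilon_n),\qquad (s,t)\in\I^2 .
\end{equation}
Both bounds lie within $\eta_n+2\varepsilon_n$ of $H(s,t)=\psi(A)(s,t)$.
Consequently
$$
  \sup_{(s,t)\in\I^2}\big|D_n(s,t)-\psi(A)(s,t)\big|\leq3\eta_n+\frac2n ,
$$
and the right-hand side tends to $0$ almost surely.
\qed

\end{document}
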